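\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}

\def\bN{\mathbb{N}}
\def\bZ{\mathbb{Z}}
\def\bQ{\mathbb{Q}}
\def\bR{\mathbb{R}}
\def\bF{\mathbb{F}}
\def\bE{\mathbb{E}}
\def\U{\mathrm{U}}
\def\uni{\mathrm{uni}}
\def\eps{\varepsilon}
\def\cI{\mathcal{I}}
\def\cT{\mathcal{T}}
\def\1{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\baselineskip=15pt

\title{Universality of the unitary mutual pressure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the permutations in the mutual pressure of Hiai and Miyamoto are replaced by unitary
matrices, one obtains Harish-Chandra--Itzykson--Zuber integrals with several commuting sources.
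We prove that these integrals, with an absolutely bounded number of sources and arbitrarily
large finite alphabets, reproduce to any given accuracy the free energy of every unitary
multi-matrix model with real coefficients. It follows that their large $N$ asymptotics are not
computable, and that for some alphabet the Legendre duality between mutual pressure and mutual
information fails. Non-computability is also proved for spectral large deviations of complex
Gaussian matrices with independent entries and block variance profiles. The large deviation
principle for all such profiles is shown to be equivalent to the agreement of the $\limsup$ and
$\liminf$ versions of the free entropy of unitaries.
\end{abstract}

\maketitle

\section*{Introduction}

Mutual information can be measured by counting the relative positions of two micro-states. In
classical probability a relative position is a permutation, as in the work of Hiai and Petz
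\cite{HP1}. In free probability it is a unitary matrix, which leads to the orbital free entropy
\cite{HMU}. Hiai and Miyamoto \cite{HM} defined a mutual pressure by averaging over permutations
and proved that, on a finite alphabet, its Legendre transform is the mutual information. We
study what becomes of this theory when the classical potential is kept and the permutations are
replaced by unitaries.

Let $h$ be a real function on $\{1,\dots,k\}^2$, viewed as a matrix, and let
$(\xi_1,\dots,\xi_D)$, $D=kN$, contain each letter $N$ times. Put
$$
P_N(h):={1\over D^2}\log\int_{\U(D)}
\exp\Biggl(D\sum_{i,j=1}^Dh(\xi_i,\xi_j)|U_{ij}|^2\Biggr)dU,
\qquad P_\uni(h):=\limsup_{N\to\infty}P_N(h).
$$
For a permutation matrix $U$ the double sum is the exponent used in \cite{HM}. If $h$ has rank
$d$, the double sum equals
$$
\Tr(A_1UB_1U^*)+\dots+\Tr(A_dUB_dU^*)
$$
with real diagonal $A_i,B_i$. Thus $P_\uni(h)$ is the simplest instance of the orbital free
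pressure of Hiai and Ueda \cite{HU}. For $d=1$ we have the Harish-Chandra--Itzykson--Zuber
integral. Its limit was predicted by Matytsin \cite{Ma} and established by Guionnet and
Zeitouni \cite{GZ}, and a convergent numerical scheme was recently given by Maillard and Mourrat
\cite{MM}. For general $d$, Collins, Guionnet and Maurel-Segala \cite{CGM} proved convergence and
analyticity at small coupling. Integrals of higher rank also occur as kernels of multi-matrix
coherent states \cite{W}. One might hope for a variational formula in every rank, since all the
sources commute and maximizing the exponent is, by Birkhoff's theorem, only an assignment
problem.

We show that these integrals are in fact as general as arbitrary multi-matrix integrals. For a
polynomial $V$ with real coefficients in unitaries $u_1,\dots,u_n$ and their inverses, let
$$
F_N(V):={1\over N^2}\log\int_{\U(N)^n}\exp\bigl(N\re\Tr V(u)\bigr)\,du.
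$$
For every such $V$ and every $\eps>0$ we construct $k$ and $h$, with the rank of $h$ at most an
absolute constant $d_0$, such that
$$
|k^2P_N(h)-F_N(V)|\le\eps\qquad\mbox{for all large $N$}
$$
(Theorem \ref{T-3.3} and Corollary \ref{C-3.4}). The construction is effective for rational
data. Together with $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}, it shows that no algorithm
approximates $P_\uni(h)$ from $k$ and $h$, even in rank at most $d_0$ (Theorem \ref{T-4.1}). It
also shows that, for some $k$, the unitary mutual information is not convex and $P_\uni$ has a
first order phase transition (Theorem \ref{T-4.2}). So the duality theorem of \cite{HM} has no
unitary counterpart. A failure of duality for full noncommutative distributions was noted in
\cite[Remark 3.6]{HU}; here it occurs for ordinary joint distributions on a finite set. We obtain
$d_0=2\cdot10^6$ without optimizing, and we do not know what happens in rank two.

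The main step is to produce an interaction $\Tr(AUBU^*AUBU^*)$ of \emph{either sign} from a
potential that is linear in the $|U_{ij}|^2$. We couple $U$ weakly to a much larger auxiliary
unitary and integrate out the coupling, an idea which comes from induced gauge theory \cite{KM}.
The negative sign, which rewards non-commutativity, needs a special auxiliary model on eight
letters (Lemma \ref{L-2.1}). With both signs available, we build a lattice gauge theory on a
graph of bounded degree inside a corner of $U$.

Section 5 concerns complex Gaussian matrices with independent entries and a block variance
profile. Guionnet \cite{Gu} proved a large deviation upper bound for the spectral measure of
Gaussian band matrices, which left the problem of a full large deviation principle. We prove
that the limiting Laplace functionals of the spectral measure are not computable (Corollary
\ref{C-5.2}). We also prove that the principle holds for all block profiles if and only if
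$\limsup$ can be replaced by $\liminf$ in the unitary version of Voiculescu's free entropy
\cite{V} (Theorem \ref{T-5.3}). We do not decide whether these equivalent statements hold. For
the latter problem see \cite{BCG} and \cite[\S1.1]{J}, where it is suggested that \cite{JNVWY}
might cause wild behavior in multi-matrix large deviations.

\section{Preliminaries in the unitary case}

We write $\Tr$ for the trace, $\tr$ for the normalized trace, $\|X\|$ for the operator norm and
$\|X\|_2:=(\tr X^*X)^{1/2}$. Haar measures are normalized. Let $[k]:=\{1,\dots,k\}$. From now on
$X_{xy}$, $x,y\in[k]$, denote the $N\times N$ \emph{blocks} of $X\in M_{kN}$, and $A\in\bR^k$ is
identified with $\diag(A)\otimes1_N$. For a real $k\times k$ matrix $h$ and $A,B\in\bR^k$ define
$$
\ell_h(X):=\sum_{x,y}h(x,y)\|X_{xy}\|_2^2,\qquad
q_{A,B}(X):={1\over N}\Tr(AXBX^*AXBX^*).
$$
If $A\otimes B$ is the matrix $(A_xB_y)$, then $\ell_{A\otimes B}(X)=N^{-1}\Tr(AXBX^*)$. Let
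$X^{[m]}$ be the upper left $mN\times mN$ corner of $X$. The functions $\ell_h(X^{[m]})$ and
$q_{A,B}(X^{[m]})$ have the same form as functions of $X$, with $h,A,B$ extended by zero. For
unitary $U$, adding $c$ to all entries of $h$ adds the constant $kc$ to $\ell_h(U)$.

For real functions $\Psi$ on $\U(kN)$ and $\Phi$ on $\U(N)^n$ put
$$
\Lambda_N^k[\Psi]:={1\over N^2}\log\int_{\U(kN)}e^{N^2\Psi(U)}\,dU,\qquad
F_N[\Phi]:={1\over N^2}\log\int_{\U(N)^n}e^{N^2\Phi(u)}\,du.
$$
Thus $F_N(V)=F_N[\re\tr V]$ for $V$ in the real group algebra $\bR[\bF_n]$ of the free group.

\begin{definition}\label{D-1.1}{\rm
Let $\Pi_k$ be the set of probability measures on $[k]^2$ with uniform marginals. Each
$U\in\U(kN)$ determines $\pi_U\in\Pi_k$ by $\pi_U(x,y):=k^{-1}\|U_{xy}\|_2^2$. The {\it unitary
mutual pressure} of $h$ is
$$
P_\uni(h):=\limsup_{N\to\infty}P_N(h),\qquad P_N(h):=k^{-2}\Lambda_N^k[k^2\pi_U(h)].
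$$
The {\it unitary mutual information} of $\pi\in\Pi_k$ is
$$
I_\uni(\pi):=-\inf_O\limsup_{N\to\infty}{1\over(kN)^2}\log\mathrm{Prob}(\pi_U\in O),
$$
where $U$ is Haar distributed and $O$ runs over the neighborhoods of $\pi$. The Legendre
transform of the pressure is $\cI_\uni(\pi):=\sup_h\{\pi(h)-P_\uni(h)\}$.
}\end{definition}

The function $I_\uni$ is lower semicontinuous. Since $\Pi_k$ is compact, the covering argument
of Varadhan's lemma gives, for continuous $\Phi$,
\begin{equation}\label{F-1.1}
\limsup_{N\to\infty}\Lambda_N^k[\Phi(\pi_U)]=\max_{\pi\in\Pi_k}\{\Phi(\pi)-k^2I_\uni(\pi)\}.
\end{equation}

We next collect some standard facts on matrix integrals. On $pN\times p'N$ complex matrices we
use $\langle Z,Z'\rangle:=\Tr Z^*Z'$ and Lebesgue measure normalized by
$\int e^{-N\langle Z,Z\rangle}dZ=1$. Then $\int e^{-N\langle Z,QZ\rangle}dZ=1/\det Q$ for
positive definite $Q$. A $pN\times p'N$ corner of a Haar unitary of size $(p+p')N$ is uniformly
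distributed on the ball $\{\|Z\|\le1\}$ (see \cite{Co}). By Hua's formula \cite{Hua}, this ball has volume
$v_N(p,p')=N^{pp'N^2}\mathsf G(pN)\mathsf G(p'N)/\mathsf G((p+p')N)$, where
$\mathsf G(L):=\prod_{j<L}j!$. As $\log\mathsf G(L)={1\over2}L^2\log L-{3\over4}L^2+o(L^2)$,
\begin{equation}\label{F-1.2}
\lim_{N\to\infty}{\log v_N(p,p')\over N^2}
={3pp'+p^2\log p+p'^2\log p'-(p+p')^2\log(p+p')\over2}.
\end{equation}

For $\lambda\ge4$ we have, as $N\to\infty$,
\begin{equation}\label{F-1.3}
\begin{aligned}
N^{-2}\log\int_{M_N}e^{-\lambda N^2\|X\|_2^2}\,dX&=-\log\lambda,\\
N^{-2}\log\int_{M_N}e^{-\lambda N^2\|X^*X-1\|_2^2}\,dX&\longrightarrow
\tfrac34-\tfrac12\log2\lambda,\\
N^{-2}\log\int_{\U(N)}e^{-\lambda N^2\|u-1\|_2^2}\,du&\longrightarrow
-\tfrac34-\tfrac12\log2\lambda.
\end{aligned}
\end{equation}
Under either of the first two normalized weights, $\|X\|\le2$ with probability tending to $1$.
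For the second weight, note that $X\mapsto X^*X$ sends $dX$ to a multiple of Lebesgue measure on
the positive cone. So $X^*X-1$ is a GUE matrix with spectral edge $\sqrt{2/\lambda}<1$,
conditioned on an event of probability tending to $1$, and the limit follows from the GUE and
Wishart normalizing constants. The third limit is the Gross--Witten formula \cite{GW,HP2}.

Call a function on $\U(L)$ {\it projective} if it is unchanged when its argument is multiplied
by a scalar. Let $\nu$ have density proportional to $e^H$, where $H$ is smooth and projective and
${d^2\over ds^2}H(e^{sX}W)\le{L\over4}\Tr X^*X$ for all $W$ and all $X=-X^*$. The Ricci curvature
of $\mathrm{SU}(L)$ is $L/2$. Hence the Bakry--\'Emery criterion and Herbst's argument
\cite[\S\S2.3, 4.4]{AGZ} give
\begin{equation}\label{F-1.4}
0\le\log\int e^{f-\nu(f)}\,d\nu\le{2\kappa^2\over L}
\end{equation}
for every real projective $f$ which is $\kappa$-Lipschitz for the norm $(\Tr X^*X)^{1/2}$.

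Finally, comparison of volumes in $M_N$ shows that $\U(N)$ is covered by
$(1+2/\delta)^{2N^2}$ operator norm balls of radius $\delta$ centered in $\U(N)$. So a Haar
unitary $u$ satisfies
\begin{equation}\label{F-1.5}
\mathrm{Prob}(\|u-u_0\|\le\delta)\ge(1+2/\delta)^{-2N^2},\qquad u_0\in\U(N).
\end{equation}

Below, ``one can compute'' means that an algorithm produces the object from the given finite
data. We never need to compute how large $N$ must be.

\section{Mutual pressure and quartic potentials}

We first introduce the auxiliary model. Let $e_1,e_2,e_3$ be the standard basis of $\bZ_2^3$ and
put
$$
e_4:=e_1+e_2+e_3,\qquad S:=\{e_1,e_2,e_3,e_4\},\qquad z:=e_1+e_2=e_3+e_4.
$$
The map $s\mapsto s':=s+z$ is an involution of $S$, and a sum of two elements of $S$ is never in
$S$. For $0<t\le1/64$ set $t_{e_1}=t_{e_2}=t_{e_3}:=t$ and $t_{e_4}:=-t$. For $L\in8\bN$,
$W\in\U(L)$ and $\xi\in\bZ_2^3$ define
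$$
a_\xi:=\diag\bigl((-1)^{\xi\cdot x}\bigr)_{x\in\bZ_2^3}\otimes1_{L/8},\qquad
b_\xi:=Wa_\xi W^*,\qquad\rho_\xi:=a_\xi b_\xi.
$$
Let $\bE_t$ denote expectation under the probability measure
$$
{1\over Z_L(t)}\exp\Biggl(L\sum_{s\in S}t_s\Tr\rho_s\Biggr)dW.
$$
The second derivative of the exponent along $X$ is at most $16tL\Tr X^*X$, so \eqref{F-1.4}
applies. The essential point of the next lemma is the negative moment in (b).

\begin{lemma}\label{L-2.1}
There are an absolute constant $C$ and a polynomial $\varphi\in\bQ[t]$ such that, for each
$0<t\le1/64$ and all large $L\in8\bN$,
\begin{itemize}
\item[(a)] $\bE_t\tr(a_\xi b_z)=0$ for all $\xi$;
\item[(b)] $|\bE_t\tr(a_{e_1}b_za_{e_1}b_z)-t^2|\le Ct^3$ and
$|\bE_t\tr(a_zb_za_zb_z)+4t^4|\le Ct^5$;
\item[(c)] $|L^{-2}\log Z_L(t)-\varphi(t)|\le Ct^{33}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a)\enspace Let $\omega$ be an automorphism and $\chi,\chi'$ characters of $\bZ_2^3$.
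Multiplication of $W$ on both sides by suitable permutation matrices implements, inside traces,
the substitution $a_\xi\mapsto\chi(\xi)a_{\omega\xi}$, $b_\xi\mapsto\chi'(\xi)b_{\omega\xi}$. The
density is preserved if $\omega=\mathrm{id}$ and $\chi=\chi'$. Hence $\bE_t\tr(a_\xi b_\eta)=0$
for $\xi\ne\eta$. It is also preserved if $\omega$ exchanges $e_1$ with $e_3$ and $e_2$ with
$e_4$, $\chi'=1$, and $\chi(e_i)=(-1)^{i-1}$. This substitution sends $\rho_z$ to $-\rho_z$, so
$\bE_t\tr\rho_z=0$.

(b)\enspace Let $\tau$ be any limit point, as $L\to\infty$, of the function
$w\mapsto\bE_t\tr w$ on the free product $\bZ_2^3*\bZ_2^3$. It is a class function with
$|\tau|\le1$, and it vanishes on the letters $a_\xi,b_\xi$, $\xi\ne0$. For an alternating word
$w=c_1\cdots c_{2p}$ in these letters, with $c_1=a_\xi$ and $c_{2p}=b_\eta$, we have the
Schwinger--Dyson equation (cf.\ \cite[Theorem 2.1]{CGM})
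\begin{equation}\label{F-2.1}
\tau(w)=\sum_{i=2}^{2p-2}(-1)^{i-1}\tau(c_1\cdots c_i)\tau(c_{i+1}\cdots c_{2p})
+\sum_{r\in S}t_r\bigl(\tau(a_rwb_r)-\tau(w\rho_r)\bigr).
\end{equation}
To obtain it, integrate by parts the $(i,j)$ entry of $w$ along the derivation
$b\mapsto[E_{ij},b]$, sum over $i,j$, and divide by $L^2$. Each factorization $w=w_1bw_2$
contributes $\tr w_1\tr(bw_2)-\tr(w_1b)\tr w_2$, and the density contributes
$\sum_rt_r\tr(w[b_r,a_r])$. Expectations of products of traces factorize in the limit by
\eqref{F-1.4}.

All $O$-terms below are uniform in $t$ and $\tau$. We use three rules.
\begin{itemize}
\item[(R1)] By induction on the length, \eqref{F-2.1} gives $\tau(w)=O(t)$ for every $w\ne1$.
A second application gives $\tau(\rho_s)=t_s+O(t^2)$ for $s\in S$, and $\tau(w)=O(t^2)$ for
alternating $w$ of even length at least $4$.
\item[(R2)] If $p\ge2$, the second sum in \eqref{F-2.1} equals
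$\sum_{r\in S\cap\{\xi,\eta\}}t_r\tau(a_rwb_r)+O(t^3)$. Indeed, all other words in it are
alternating of even length at least $4$.
\item[(R3)] By the proof of (a), $\tau$ vanishes on all $a_\xi b_z$ and $a_zb_\xi$. So it also
vanishes on alternating words of length $3$ with middle letter $a_z$ or $b_z$.
\end{itemize}
For $r,s\in S$ and $\xi\notin S$, these rules and \eqref{F-2.1} yield
\begin{align*}
\tau(a_sb_za_sb_z)&=t_s\tau(\rho_s)+O(t^3)=t^2+O(t^3),\\
\tau(a_\xi b_za_zb_\xi)&=O(t^3),\\
\tau(a_zb_sa_rb_ra_sb_z)&=\tau(a_{r'}b_s)\tau(a_sb_{r'})+O(t^3)=t^2\,1_{r=s'}+O(t^3),\\
\tau(a_rb_za_sb_sa_zb_r)&=t_r\tau(b_za_sb_sa_z)+O(t^3)=O(t^3),\\
\tau(\rho_z\rho_s\rho_z\rho_r)&=-\tau(\rho_z\rho_s)\tau(\rho_z\rho_r)
+(t_r-\tau(\rho_r))\tau(\rho_z\rho_s\rho_z)+O(t^3)=O(t^3).
\end{align*}
(For $\xi=0$ the second line is immediate from (R3).) The first line is the first estimate in
(b). For each of the next three words the first sum in \eqref{F-2.1} vanishes by (R3), and we
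obtain successively
\begin{align*}
\tau(a_sb_za_zb_s)&=\sum_{r\in S}t_r\bigl(\tau(a_{s+r}b_za_zb_{s+r})
-\tau(a_zb_sa_rb_ra_sb_z)\bigr)=-t_{s'}t^2+O(t^4),\\
\tau(\rho_z\rho_s\rho_z)&=\sum_{r\in S}t_r\bigl(\tau(a_{r'}b_za_sb_sa_zb_{r'})
-\tau(\rho_z\rho_s\rho_z\rho_r)\bigr)=O(t^4),\\
\tau(\rho_z^2)&=\sum_{s\in S}t_s\bigl(\tau(a_{s'}b_za_zb_{s'})
-\tau(\rho_z\rho_s\rho_z)\bigr)=-4t^4+O(t^5).
\end{align*}
As $\tau$ was an arbitrary limit point, (b) follows.

(c)\enspace For every $j$ and $w$, $\tau(w)$ agrees up to $O(t^j)$ with an integer polynomial in
$t$ independent of $\tau$. This follows from \eqref{F-2.1} by induction on $j$ and, for fixed
$j$, on the length of $w$. Since
${d\over dt}L^{-2}\log Z_L(t)=\sum_s(t_s/t)\bE_t\tr\rho_s$ is bounded, we obtain (c) by taking
$j=32$, integrating in $t$ and using Fatou's lemma.
\end{proof}

The next proposition removes one quartic term by enlarging the alphabet.

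\begin{prop}\label{P-2.2}
Given $m\in\bN$, $A,B\in\bQ^m$, $c\in\bQ$ and rational $K,\eps>0$, one can compute $k\ge m$ and
a rational $k\times k$ matrix $h$ of rank at most $11$ with the following property. For all large
$N$ and every real function $\Psi$ on the unit ball of $M_{mN}$ satisfying
$|\Psi(X)-\Psi(X')|\le KN^{-1}\Tr|X-X'|$,
$$
\bigl|\Lambda_N^k[\ell_h(U)+\Psi(U^{[m]})]-\Lambda_N^m[c\,q_{A,B}+\Psi]\bigr|\le\eps.
$$
\end{prop}

\begin{proof}
We may assume that $c\ne0$ and, after rescaling, that $\|A\|,\|B\|\le1$. The constants in the
$O$-terms of this proof are computable from $m$ and $c$. Let $t\le1/64$ be a small positive
rational and $\theta:=t^3$. Put $b:=b_z$ and
$$
(a,\kappa):=(a_{e_1},t^2)\quad\mbox{if $c>0$},\qquad
(a,\kappa):=(a_z,-4t^4)\quad\mbox{if $c<0$}.
$$
Let $l$ be the least multiple of $8$ with $l\ge2c/(\theta^4\kappa)$, and let $k:=m+l$, $L:=lN$.
Then $l=O(t^{-16})$, and by Lemma \ref{L-2.1}, for large $N$,
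\begin{equation}\label{F-2.2}
\bE_t\tr(ab)=0,\qquad\tfrac12\theta^4l\,\bE_t\tr(abab)=c+O(t).
\end{equation}
Regard the $a_\xi$ as functions on $\{m+1,\dots,k\}$. With a large integer $\lambda$ to be chosen,
define
$$
h(x,y):=\begin{cases}
-\theta^4lA_x^2B_y^2,&x,y\le m,\\
-{\lambda\over2}\bigl(1+2\theta A_xa_z(y)\bigr),&x\le m<y,\\
-{\lambda\over2}\bigl(1+2\theta a(x)B_y\bigr),&y\le m<x,\\
l\sum_{s\in S}t_sa_s(x)a_s(y),&x,y>m.
\end{cases}
$$
The first $m$ rows span a space of dimension at most $3$, and there are at most $8$ distinct
other rows. So $h$ has rank at most $11$, even after a constant is added to its entries.

Polar decomposition of the two diagonal corners writes almost every $U\in\U(kN)$ uniquely as
$$
U=\begin{pmatrix}(1-ZZ^*)^{1/2}&Z\\-Z^*&(1-Z^*Z)^{1/2}\end{pmatrix}
\begin{pmatrix}U_0&0\\0&W\end{pmatrix}
$$
with $\|Z\|<1$, $U_0\in\U(mN)$ and $W\in\U(L)$. By right invariance, $U_0$ and $W$ are Haar
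distributed and $Z,U_0,W$ are independent. By invariance under block diagonal conjugation, $Z$
has the same law as the corner $ZW$. Hence $Z$ is uniform on the unit ball.

Put $\tilde B:=U_0BU_0^*$. The off-diagonal corners $ZW$ and $-Z^*U_0$ contribute to
$N^2\ell_h(U)$ exactly
$$
-\lambda N\langle Z,(1+\theta T)Z\rangle,\qquad TZ:=AZb+\tilde BZa.
$$
Here $T$ is self-adjoint with $\|T\|\le2$, so $1+\theta T\ge1/2$. The diagonal corners differ
from $U_0$ and $W$ by at most $\langle Z,Z\rangle$ in trace norm. Replacing them by $U_0$ and $W$
therefore changes $N^2(\ell_h(U)+\Psi(U^{[m]}))$ by at most $MN\langle Z,Z\rangle$, where $M$ is
computable and independent of $\lambda$ and $N$.

The integral in $Z$ thus lies between the Gaussian integrals over the unit ball associated with
the operators $\lambda(1+\theta T)\pm M$. Choose $\lambda\ge\max\{16k,mlM/t\}$. The determinants
of both operators are then $\lambda^{mlN^2}\det(1+\theta T)e^{O(t)N^2}$. For the upper bound we
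integrate over all $Z$. For the lower bound, the Gaussian measure has covariance at most
$2/(\lambda N)$. By Anderson's inequality \cite{An}, it gives the unit ball at least the mass
given by independent entries of variance $2/(\lambda N)$. This mass tends to $1$, since
$\sqrt{2/\lambda}(\sqrt m+\sqrt l)\le1/2$. Consequently
\begin{equation}\label{F-2.3}
\begin{aligned}
&\int e^{N^2(\ell_h(U)+\Psi(U^{[m]}))}\,dU\\
&\qquad={Z_L(t)\,e^{O(t)N^2}\over\lambda^{mlN^2}v_N(m,l)}
\int e^{N^2(\Psi(U_0)-\theta^4l\,\ell_{A^2\otimes B^2}(U_0))}
\,\bE_t\bigl[\det(1+\theta T)^{-1}\bigr]\,dU_0.
\end{aligned}
\end{equation}

The operator $Z\mapsto XZY$ has trace $\Tr X\Tr Y$. A word of odd length in the involutions $a,b$
is conjugate to $a$ or $b$, so it is traceless. Hence $\Tr T^j=0$ for odd $j$, while
\begin{align*}
\Tr T^2&=L\Tr(A^2+B^2)+2\Tr(A\tilde B)\Tr(ab),\\
\Tr T^4&=L\Tr(A^4+B^4)+4\Tr(A^3\tilde B+A\tilde B^3)\Tr(ab)\\
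&\qquad+4L\Tr(A^2\tilde B^2)+2\Tr(A\tilde BA\tilde B)\Tr(abab).
\end{align*}
The terms of order at least $6$ in the series for $\log\det(1+\theta T)$ total
$O(\theta^6l)N^2=O(t^2)N^2$. Therefore
\begin{align*}
-\log\det(1+\theta T)&=N^2\bigl(\gamma+\theta^4l\,\ell_{A^2\otimes B^2}(U_0)+O(t^2)\bigr)\\
&\qquad+\alpha(U_0)\Tr(ab)+\tfrac12\theta^4Nq_{A,B}(U_0)\Tr(abab),
\end{align*}
where $\gamma$ is an explicit rational number and $\alpha(U_0)=O(\theta^2N)$. As a function of
$W$, the last line is $O(\theta^2N\sqrt L)$-Lipschitz. By \eqref{F-2.2} its mean is
$N^2(c\,q_{A,B}(U_0)+O(t))$. So \eqref{F-1.4} gives, uniformly in $U_0$,
$$
N^{-2}\log\bE_t\bigl[\det(1+\theta T)^{-1}\bigr]
=\gamma+\theta^4l\,\ell_{A^2\otimes B^2}(U_0)+c\,q_{A,B}(U_0)+O(t).
$$
Insert this in \eqref{F-2.3}. By Lemma \ref{L-2.1}\,(c) and $l^2t^{33}=O(t)$, we have
$N^{-2}\log Z_L(t)=l^2\varphi(t)+O(t)$. Together with \eqref{F-1.2} this shows that, for large $N$,
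$$
\Lambda_N^k[\ell_h(U)+\Psi(U^{[m]})]=\Lambda_N^m[c\,q_{A,B}+\Psi]+\gamma'+O(t)
$$
with a computable real $\gamma'$ independent of $N$ and $\Psi$. Take $t$ small enough, and
subtract a rational approximation of $\gamma'/k$ from the entries of $h$.
\end{proof}

\section{Relation of $P_N(h)$ with $F_N(V)$}

We now express arbitrary words through quartic potentials. The graphs involved must have bounded
degree in order to keep the rank bounded.

Let $\Gamma_0$ be a ladder with $n$ squares, with a pendant vertex $v_*$ attached to a corner
$v_0$. It is bipartite with degrees at most $3$, and a spanning tree identifies
$\pi_1(\Gamma_0,v_0)$ with $\bF_n$. We enlarge $\Gamma_0$ by two kinds of moves:
\begin{itemize}
\item[(M1)] attach a new vertex by one new edge;
\item[(M2)] join the non-adjacent endpoints of a path of length $3$ by a new edge, and fill the
resulting $4$-cycle by a $2$-cell, called a {\it marked square}.
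\end{itemize}
Both moves preserve bipartiteness and the homotopy type.

\begin{lemma}\label{L-3.1}
Given $w_1,\dots,w_J\in\bF_n$, one can compute a sequence of moves leading to a graph with degrees
at most $6$ which contains vertex-disjoint $4$-cycles $C_1,\dots,C_J$ freely homotopic to
$w_1,\dots,w_J$. The vertices of these cycles have degree at most $4$.
\end{lemma}

\begin{proof}
To {\it copy} a subgraph, attach a new vertex $\bar v$ to each of its vertices $v$ by (M1), and
join $\bar v$ to $\bar w$ by (M2) for each of its edges $vw$. Repeated copying gives the product
of $\Gamma_0$ with an arbitrarily long path, with degrees at most $5$.

Represent $w_j$ by a closed walk $v_0,v_1,\dots,v_p=v_0$ in the ladder, with $p\ge2$. Then
$$
(v_*,1),(v_0,1),(v_1,1),(v_1,2),(v_2,2),\dots,(v_p,p),(v_*,p),(v_*,p-1),\dots,(v_*,1)
$$
is a simple cycle of length $3p\ge6$ homotopic to $w_j$. Use disjoint ranges of layers for
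different $j$. Given a simple cycle of length at least $6$, copy it and apply (M2) to three
consecutive edges of the copy. This gives a homotopic cycle on new vertices which is shorter by
$2$. Repeat until the length is $4$. Each vertex of the product gains at most one edge. Each later
vertex has degree at most $4$ before it is copied, and it is copied at most once.
\end{proof}

Lipschitz conditions on $\bR^J$ will refer to the maximum norm.

\begin{prop}\label{P-3.2}
Given $w_1,\dots,w_J\in\bF_n$ and rational $K,\eps>0$, one can compute $m$, rational $m\times m$
matrices $h,g_1,\dots,g_J$, and a rational linear combination $q$ of at most $4\cdot31^3$
functions $q_{A,B}$ with $A,B\in\bQ^m$, such that:
\begin{itemize}
\item[(1)] $h$ has rank at most $16$, and each linear combination of the $g_j$ has rank at most $1$;
\item[(2)] for all large $N$ and all $K$-Lipschitz $f:\bR^J\to\bR$,
$$
\bigl|\Lambda_N^m[\ell_h+q+f(\ell_{g_1}-1,\dots,\ell_{g_J}-1)]
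-F_N[f(\re\tr w_1,\dots,\re\tr w_J)]\bigr|\le\eps.
$$
\end{itemize}
\end{prop}

\begin{proof}
{\it The potential.} Take the graph of Lemma \ref{L-3.1}, and call its two vertex classes rows
and columns. Let $x_j,x_j'$ be the rows of $C_j$. Attach a new column $y_j$ to $x_j'$ by (M1), and
let $E$ be the resulting edge set. Then add the {\it extra edges} $x_jy_j$, which are not in $E$.
The final graph $\Gamma$ has degrees at most $6$. After adding isolated vertices, we may label the
rows by $[r]$ and the columns by $[r]$.

Put $m:=2r$. For Haar distributed $U\in\U(mN)$, the matrix $X:=3rU^{[r]}$ is uniform on
$\Omega:=\{X\in M_{rN}:\|X\|\le3r\}$. It suffices to construct the potential as a function of
$X$. Note that $\Omega$ contains every matrix whose blocks have norm at most $3$.

For a marked square with rows $x,x'$ and columns $y,y'$, put
$$
D_\square(X):=X_{xy}X_{x'y}^*-X_{xy'}X_{x'y'}^*.
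$$
If $y,y'$ are the columns of $C_j$, put
$$
D_j(X):=X_{x_jy_j}X_{x_j'y_j}^*
-\tfrac12\bigl(X_{x_jy}X_{x_j'y}^*+X_{x_jy'}X_{x_j'y'}^*\bigr).
$$
Let $h_0(x,y):=\prod_{x'}(x-x')^2$, where $x'$ runs over the neighbors of $y$ in $\Gamma$; this is
the polynomial familiar from the neighborliness of cyclic polytopes. The matrix $h_0$ vanishes on
the edges of $\Gamma$, is at least $1$ elsewhere, and has rank at most $13$. Define
\begin{gather*}
H_0:=\ell_{h_0},\qquad H_1(X):=\sum_{e\in E}\|X_e^*X_e-1\|_2^2,\qquad
H_2:=\sum_\square\|D_\square\|_2^2+\sum_j\|D_j\|_2^2,\\
\zeta_j(X):=2\sum_{i=1}^J\|X_{x_jy_i}\|_2^2-1.
\end{gather*}
Thus $\zeta_j=\ell_{g_j}-1$ with $g_j$ as in (1). Let $\lambda_0,\lambda_1,\lambda_2\ge9$ be
integers, to be chosen.

We first replace $H:=\lambda_1H_1+\lambda_2H_2$ by a function with boundedly many terms. The
quadratic part of $H$ is $-2\lambda_1\sum_{e\in E}\|X_e\|_2^2$. On the edges of $\Gamma$, the
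indicator of $E$ agrees with the matrix $1-1_{\{x_1,\dots,x_J\}}\otimes1_{\{y_1,\dots,y_J\}}$,
which has rank at most $2$. The quartic part is a rational combination of
\begin{equation}\label{F-3.1}
\re\tr(X_{xy}X_{x'y}^*X_{x'y'}X_{xy'}^*)
\end{equation}
over closed walks $x,y,x',y'$ in $\Gamma$, possibly with repeated vertices. Color the rows, and
likewise the columns, with $31$ colors so that distinct vertices with a common neighbor have
different colors. A closed walk is then determined by $x$ and the colors of $y,x',y'$. Fix these
three colors and let $B,A',B'$ be their indicator vectors. Let $A_x$ be the coefficient of the
corresponding closed walk from $x$, or $0$ if there is none. If $X$ vanishes off the edges of
$\Gamma$, the terms \eqref{F-3.1} with these colors add up to
$$
{1\over N}\re\Tr(AXBX^*A'XB'X^*)
={1\over16}\sum_{\alpha,\beta=\pm1}\alpha\beta\,q_{A+\alpha A',B+\beta B'}(X).
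$$
The identity is polarization, as the left side is symmetric in $A,A'$ and in $B,B'$.

We obtain a function $\tilde H$ which agrees with $H$ on matrices vanishing off the edges of
$\Gamma$. It is the sum of a constant, a term $\ell_{h'}$ with $h'$ of rank at most $2$, and at
most $4\cdot31^3$ multiples of functions $q_{A,B}$. Our potential $\ell_h+q$ will be
$-\lambda_0H_0-\tilde H$ plus a rational constant. This gives (1).

{\it A product measure.} For $e\in E$ write $X_e=u_e|X_e|$ with $u_e$ unitary. Let $\hat X$ be
$X$ with $X_e$ replaced by $u_e$ for all $e\in E$, and put $\hat H_2(X):=H_2(\hat X)$. The
{\it holonomy} of a closed walk in $E$ is the product of the $u_e$ for its steps from rows to
columns and the $u_e^*$ for the other steps. A marked square has holonomy $u_\square$ with
$\|u_\square-1\|_2=\|D_\square(\hat X)\|_2$. Let $u=(u_1,\dots,u_n)$ be the holonomies of the
generators of $\pi_1(\Gamma_0,v_0)$. Consider on all of $M_{rN}$ the probability measure
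$$
dQ:=z_N^{-1}\exp\bigl(-N^2(\lambda_0H_0+\lambda_1H_1+\lambda_2\hat H_2)\bigr)\,dX.
$$
For each edge $e$ created by (M2), replace the variable $u_e$ by the holonomy of its marked
square. The other three edges of that square were created earlier, so this triangular substitution
preserves Haar measure. Replace also $X_{x_jy_j}$ by $D_j(\hat X)$, which preserves Lebesgue
measure. In these variables $Q$ is a product measure. The $u_1,\dots,u_n$ are independent Haar
unitaries. The variables
\begin{equation}\label{F-3.2}
X_{xy}\ \ (xy\mbox{ not an edge of }\Gamma),\qquad|X_e|\ \ (e\in E),\qquad u_\square,\qquad
D_j(\hat X)
\end{equation}
are independent of each other and of $u$, and their laws are given by the weights in
\eqref{F-1.3}. By \eqref{F-1.2} and \eqref{F-1.3}, $N^{-2}\log(z_N/\mathrm{vol}\,\Omega)$ converges
to a computable number $\gamma$. Let $\Omega'$ be the event that all variables \eqref{F-3.2} have
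norm at most $2$. Then $\Omega'\subset\Omega$ and $Q(\Omega')\to1$.

{\it Comparison.} We have
\begin{equation}\label{F-3.3}
\int_\Omega e^{N^2(-\lambda_0H_0-\tilde H+f(\zeta))}\,dX
=z_N\,\bE_Q\bigl[1_\Omega\,e^{N^2(f(\zeta)+\lambda_1H_1+\lambda_2\hat H_2-\tilde H)}\bigr].
\end{equation}
If $u_{C_j}$ is the holonomy of $C_j$, the homotopy of Lemma \ref{L-3.1} bounds
$|\re\tr u_{C_j}-\re\tr w_j(u)|$ by a computable multiple of $\sum_\square\|u_\square-1\|_2$. The
second term in $D_j(\hat X)$ has squared $2$-norm ${1\over2}(1+\re\tr u_{C_j})$. Hence on $\Omega$
$$
|\zeta_j-\re\tr w_j(u)|\le C\bigl(\hat H_2^{1/2}+H_0^{1/2}\bigr)
$$
with $C$ independent of the $\lambda_i$. Moreover $\|X_e-u_e\|_2\le\|X_e^*X_e-1\|_2$, and
normalized traces of polynomials are $\|\cdot\|_2$-Lipschitz on operator norm balls, uniformly in
$N$. So on $\Omega$ the differences $|H_2-\hat H_2|$ and $|H-\tilde H|$ are bounded by multiples
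of $H_1^{1/2}$ and $H_0^{1/2}$ respectively. Writing $\Phi(u):=f(\re\tr w_1(u),\dots,\re\tr w_J(u))$,
we conclude that on $\Omega$
$$
|f(\zeta)+\lambda_1H_1+\lambda_2\hat H_2-\tilde H-\Phi(u)|
\le R:=K_0H_0^{1/2}+K_1H_1^{1/2}+K_2\hat H_2^{1/2}.
$$
The constants are computable. Apart from the given data, $K_2$ depends on nothing, $K_1$ only on
$\lambda_2$, and $K_0$ only on $\lambda_1,\lambda_2$.

Use $K_ix^{1/2}\le K_i^2/(4\sqrt{\lambda_i})+\sqrt{\lambda_i}\,x$. Each of $H_0,H_1,\hat H_2$ has
at most $r^2$ summands, so independence and \eqref{F-1.3} give
$$
\limsup_{N\to\infty}N^{-2}\log\bE_Qe^{N^2R}
\le\sum_{i=0}^2\biggl({K_i^2\over4\sqrt{\lambda_i}}-r^2\log\bigl(1-\lambda_i^{-1/2}\bigr)\biggr).
$$
Choose $\lambda_2$, then $\lambda_1$, then $\lambda_0$ so that this is less than $\eps/2$. By the
Schwarz inequality, $\bE_Q[1_{\Omega'}e^{-N^2R}]\ge Q(\Omega')^2/\bE_Qe^{N^2R}$. Since $R$ and
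$\Omega'$ are jointly independent of $u$, the expectation in \eqref{F-3.3} lies between
$\exp(N^2(F_N[\Phi]\pm\eps/2))$ for all large $N$, uniformly in $f$. Subtracting from the
potential a rational number within $\eps/4$ of $\gamma$ gives (2).
\end{proof}

We can now prove the main theorem. Put $d_0:=2\cdot10^6$.

\begin{thm}\label{T-3.3}
Given $w_1,\dots,w_J\in\bF_n$ and rational $K,\eps>0$, one can compute $k\in\bN$ and rational
$k\times k$ matrices $h,g_1,\dots,g_J$ such that:
\begin{itemize}
\item[(1)] $h+\sum_jc_jg_j$ has rank at most $d_0$ for all $c_1,\dots,c_J\in\bR$;
\item[(2)] for all large $N$ and all $K$-Lipschitz $f:\bR^J\to\bR$,
$$
\bigl|\Lambda_N^k[k^2\pi_U(h)+f(\pi_U(g_1),\dots,\pi_U(g_J))]
-F_N[f(\re\tr w_1,\dots,\re\tr w_J)]\bigr|\le\eps.
$$
\end{itemize}
\end{thm}

\begin{proof}
Apply Proposition \ref{P-3.2} with $\eps/2$. Remove the quartic terms one at a time by Proposition
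\ref{P-2.2}, each with error $\eps/(8\cdot31^3)$. At each step $\Psi$ is the sum of all the other
terms. It satisfies the trace norm condition with a computable constant, uniformly in $f$. The
function $\Psi(U^{[m]})$ has the same form as $\Psi$, with all data extended by zero, so the step
can be repeated.

We end with an exponent $\ell_{h'}+f(\ell_{g_1'}-1,\dots,\ell_{g_J'}-1)$ on some $\U(kN)$, where
$h'$ has rank at most $16+11\cdot4\cdot31^3<d_0-2$. Put $h:=h'/k$ and $g_j:=kg_j'-\1$, where $\1$
is the matrix of ones.
\end{proof}

Taking $f$ linear gives the following.

\begin{cor}\label{C-3.4}
For every $V\in\bR[\bF_n]$ and $\eps>0$ there are $k$ and a real $k\times k$ matrix $h$ of rank
at most $d_0$ such that $|k^2P_N(h)-F_N(V)|\le\eps$ for all large $N$. If $V$ and $\eps$ are
rational, one can compute such a $k$ and a rational $h$.
\end{cor}

\section{Non-computability of $P_\uni(h)$ and relation of $\cI_\uni$ with $I_\uni$}

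We recall the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY} in the form that we need. Its
tracial formulation, and its use for optimization over matrices, are as in \cite{GH}. From a
Turing machine one can compute a rational probability distribution $\mu$ on pairs of questions
$(x,y)$ from a finite set, a finite answer set, and a predicate $D(x,y,a,b)\in\{0,1\}$, with the
following property. For positive matrices $E_a^x$ of a common size with $\sum_aE_a^x=1$, consider
\begin{equation}\label{F-4.1}
\sum_{x,y,a,b}\mu(x,y)D(x,y,a,b)\tr(E_a^xE_b^y).
\end{equation}
If the machine halts, \eqref{F-4.1} equals $1$ for some family of projections $E_a^x$. If it does
not halt, \eqref{F-4.1} is always at most $1/2$, being the winning probability of a
finite-dimensional entangled strategy.

\begin{thm}\label{T-4.1}
From a Turing machine one can compute $k$ and a rational $k\times k$ matrix $h$ of rank at most
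$d_0$ such that, for all large $N$,
$$
P_N(h)\ge k^{-2}\ \mbox{ if the machine halts},\qquad
P_N(h)\le-k^{-2}\ \mbox{ otherwise}.
$$
Hence no algorithm, given $k$, a rational $h$ of rank at most $d_0$ and a rational $\eps>0$,
computes $P_\uni(h)$ within $\eps$. Nor does any algorithm produce from $k$ and such an $h$ a
sequence of upper bounds converging to $P_\uni(h)$. The same holds with $\liminf$ in place of
$\limsup$.
\end{thm}

\begin{proof}
Adding losing answers, we may assume that the answer set is $\{\pm1\}^p$. For free generators
$u_{x,1},\dots,u_{x,p}$ put
$$
K_a^x:=\prod_{i=1}^p{1+a_iu_{x,i}\over2},\qquad E_a^x:=(K_a^x)^*K_a^x.
$$
For all unitary values of the generators, the $E_a^x$ are positive and sum to $1$ over $a$. Every
family of projections summing to $1$ arises in this way from commuting involutions. So
\eqref{F-4.1} becomes $\tr V_0(u)$ with a computable $V_0\in\bQ[\bF_n]$.

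If the machine does not halt, then $F_N(\beta V_0)\le\beta/2$ for $\beta>0$. If it halts, direct
sums give for all large $N$ a point of $\U(N)^n$ where $\tr V_0\ge7/8$. From the coefficients and
word lengths of $V_0$ one computes a $\delta>0$ such that $\tr V_0\ge3/4$ within operator norm
distance $\delta$ of any such point. By \eqref{F-1.5},
$F_N(\beta V_0)\ge3\beta/4-2n\log(1+2/\delta)$. Choose an integer
$\beta\ge16+8n\log(1+2/\delta)$ and put $V:=\beta V_0-\beta/2-2$. For large $N$ we have
$F_N(V)\ge2$ in the halting case and $F_N(V)\le-2$ otherwise. Corollary \ref{C-3.4} with $\eps=1$
gives the first assertion. Either kind of algorithm would then enumerate the non-halting
machines, which is impossible.
\end{proof}

For permutations, the analogues of $I_\uni$ and $\cI_\uni$ both equal the Shannon mutual
information \cite[Theorem 4.5]{HM}. The unitary case is different.

\begin{thm}\label{T-4.2}
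There is a $k$ such that $I_\uni$ is not convex on $\Pi_k$. For this $k$ we have
$\cI_\uni\ne I_\uni$, and the convex function $P_\uni$ is not everywhere differentiable on
$\bR^{k\times k}$.
\end{thm}

\begin{proof}
Let $p=K=1000$, and consider the words $u$, $u^2$ and $uv_iu^{-1}v_i^{-1}$, $1\le i\le p$, in
free generators $u,v_1,\dots,v_p$. Put
$$
\zeta:=\Biggl(\re\tr u,\ \re\tr u^2,\ {1\over p}\sum_{i=1}^p\re\tr(uv_iu^*v_i^*)\Biggr).
$$
Let $o_\pm:=(\pm1,1,1)$ and $o:=(0,1,1)$. Using the maximum norm, define
$$
f_\pm(\zeta):=-K\bigl(|\zeta-o_\pm|-\tfrac1{50}\bigr)_+,\qquad
f_0(\zeta):=-K\bigl(|\zeta-o|-\tfrac1{20}\bigr)_+.
$$
If $\|u\mp1\|\le1/100$, then $f_\pm(\zeta)=0$. So $F_N[f_\pm(\zeta)]\ge-2\log201>-11$ by
\eqref{F-1.5}.

If $|\zeta-o|\le1/10$, then $\zeta_3\ge0.9$ and
$|\tr u|^2\le\zeta_1^2+(1-\zeta_2)/2\le0.06$. Given $u$, the summands of $\zeta_3$ are
independent, have mean $|\tr u|^2$, and are $2/\sqrt N$-Lipschitz in $v_i$. By \eqref{F-1.4} and
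Chebyshev's inequality, $\zeta_3$ exceeds $|\tr u|^2$ by $0.8$ with probability at most
$e^{-pN^2/50}$. Hence $\limsup_NF_N[f_0(\zeta)]\le-\min\{p/50,K/20\}=-20$.

Apply Theorem \ref{T-3.3} to these words with $\eps=1$. Let $\zeta(\pi)$ be the linear function
obtained from $\zeta$ by replacing each $\re\tr w_j$ by $\pi(g_j)$, and put
$I'(\pi):=k^2(I_\uni(\pi)-\pi(h))$. Using \eqref{F-1.1} for $f=0,f_\pm,f_0$, we get
$$
\min I'\ge-1,\qquad\min(I'-f_\pm\circ\zeta)\le12,\qquad\min(I'-f_0\circ\zeta)\ge19.
$$
Minimizers $\pi_\pm$ of the middle expression satisfy $I'(\pi_\pm)\le12$ and
$|\zeta(\pi_\pm)-o_\pm|\le1/50+13/K<1/20$. Their midpoint $\pi_0$ then satisfies
$f_0(\zeta(\pi_0))=0$, so $I'(\pi_0)\ge19$. Thus $I_\uni$ is not convex, and it differs from the
convex function $\cI_\uni$.

By \eqref{F-1.1}, $P_\uni(h)=\max_\pi\{\pi(h)-I_\uni(\pi)\}$ for all $h$. So $\cI_\uni\le I_\uni$,
and each maximizer is a subgradient of $P_\uni$ at which the two functions agree. Suppose that
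$P_\uni$ is everywhere differentiable. Then $I_\uni=\cI_\uni$ at all subgradients of $P_\uni$,
and hence on the relative interior of the domain of $\cI_\uni$. Approaching the other points of
that domain along segments, we get $I_\uni\le\cI_\uni$ from the lower semicontinuity of $I_\uni$
and the convexity of $\cI_\uni$. This is a contradiction.
\end{proof}

\section{The Gaussian case}

Let $\sigma$ be a $k\times k$ matrix with positive entries. Let $G\in M_D$, $D=kN$, have
independent centered circular complex Gaussian entries, of variance $\sigma(x,y)/D$ in the block
$G_{xy}$. Denote by $\mu_G$ the empirical eigenvalue distribution of $G^*G$. It carries the same
information as the spectral measure of the Hermitian matrix
$\left(\begin{smallmatrix}0&G\\G^*&0\end{smallmatrix}\right)$. We fix the bounded continuous
function $\phi(y):=\min\{|y-1|,1\}$ on $[0,\infty)$ and put
$$
L_N(\sigma,\lambda):={1\over D^2}\log\bE\exp\bigl(-\lambda D^2\mu_G(\phi)\bigr).
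$$
The next proposition recovers the mutual pressure from this one linear statistic. Its hypothesis
can always be arranged by subtracting a constant from $h$.

\begin{prop}\label{P-5.1}
Assume that all entries of $h$ are at most $-1$, and let $\sigma(x,y):=1/(1-h(x,y))$ and
$M:=k\max|h(x,y)|$. For $\lambda\ge3M^2$ and all large $N$,
$$
\Biggl|L_N(\sigma,\lambda)-L_N(\1,\lambda)+{1\over k^2}\sum_{x,y}\log\sigma(x,y)-P_N(h)\Biggr|
\le9M^2\,{2+\log\lambda\over\lambda}.
$$
\end{prop}

\begin{proof}
Let $\bE'$ be expectation under the law of $G$ for the profile $\1$, tilted by
$e^{-\lambda D^2\mu_G(\phi)}$. By comparison of Gaussian densities, the first three terms on the
left add up to $D^{-2}\log\bE'\exp(D^2\ell_h(G)/k)$. Write $G=U|G|$ and $Y:=G-U$. Under $\bE'$ the
matrix $U$ is Haar distributed and independent of $|G|$. We have
$$
\ell_h(G)/k-\pi_U(h)=2\re\tr\bigl((h\circ U)^*Y\bigr)+\ell_h(Y)/k,
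$$
where $h\circ U$ has blocks $h(x,y)U_{xy}$ and norm at most $M$. Moreover
$-M\|Y\|_2^2\le\ell_h(Y)/k\le-\|Y\|_2^2$. The singular values of $Y$ are $s=|\sqrt y-1|$, where $y$
runs over the eigenvalues of $G^*G$. They satisfy $s,s^2\le|y-1|$ and $2Ms-s^2\le3M^2\phi(y)$.
Hence
\begin{equation}\label{F-5.1}
-3M\int|y-1|\,d\mu_G(y)\le\ell_h(G)/k-\pi_U(h)\le3M^2\mu_G(\phi).
\end{equation}

Put $\delta:=(2+\log\lambda)/\lambda$. Since $y+\lambda\phi(y)\le2+\lambda^2(y-1)^2$, the second
limit in \eqref{F-1.3} gives $L_N(\1,\lambda)\ge-\lambda\delta$ for large $N$. That is,
$\bE'e^{\lambda D^2\mu_G(\phi)}\le e^{\lambda\delta D^2}$. Jensen's inequality now yields
$$
\bE'e^{3M^2D^2\mu_G(\phi)}\le e^{3M^2\delta D^2},\qquad\bE'\mu_G(\phi)\le\delta.
$$
The first estimate and \eqref{F-5.1} prove the upper bound.

The eigenvalues of $G^*G$ have density proportional to
$\prod_{i<j}(y_i-y_j)^2\prod_ie^{-D(y_i+\lambda\phi(y_i))}$. Let $\psi(y):=(y-2)_+$, so that
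$\psi\phi'=0$. Integration by parts gives
$$
\bE'\mu_G(\psi)=\bE'\iint{\psi(y)-\psi(y')\over y-y'}\,d\mu_G(y)\,d\mu_G(y')
\le2\,\bE'\mu_G((2,\infty))\le2\delta,
$$
where the quotient means $\psi'$ on the diagonal. As $|y-1|=\phi(y)+\psi(y)$, we get
$\bE'\int|y-1|\,d\mu_G\le3\delta$. The lower bound follows from \eqref{F-5.1} and Jensen's
inequality in $|G|$.
\end{proof}

\begin{cor}\label{C-5.2}
No algorithm, given $k$, a positive rational profile $\sigma$ and rational $\lambda,\eps>0$,
computes $\limsup_NL_N(\sigma,\lambda)$ within $\eps$.
\end{cor}

\begin{proof}
The difference $\limsup_NL_N(\sigma,\lambda)-\limsup_NL_N(\1,\lambda)$ lies between the $\liminf$
and the $\limsup$ of $L_N(\sigma,\lambda)-L_N(\1,\lambda)$. By Proposition \ref{P-5.1} with
$\lambda$ large, such an algorithm would distinguish the two cases of Theorem \ref{T-4.1}.
\end{proof}

We finally compare the problems of existence of limits. Let $\cT_n$ be the compact space of
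tracial states on $C^*(\bF_n)$. For $u\in\U(N)^n$ define $\tau_u\in\cT_n$ by
$\tau_u(w):=\tr w(u)$. The free entropy of a tuple of unitaries \cite[\S6.5]{HP} is the
$\limsup$ exponential rate of the Haar measure of $\{u:\tau_u\in O\}$, as the neighborhood $O$
shrinks to the distribution of the tuple. By \cite[Theorems 4.1.11 and 4.1.18]{DZ}, condition (iv)
below says exactly that $\liminf$ always gives the same value.

\begin{thm}\label{T-5.3}
The following conditions are equivalent, where all large deviation principles are in the scale
$1/N^2$, for the weak topology, with good rate functions:
\begin{itemize}
\item[(i)] $P_N(h)$ converges for every $k$ and every real $k\times k$ matrix $h$ of rank at most
$d_0$;
\item[(ii)] for every $k$, $\pi_U$ satisfies the large deviation principle under Haar measure on
$\U(kN)$;
\item[(iii)] for every $k$ and every positive $k\times k$ profile $\sigma$, $\mu_G$ satisfies the
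large deviation principle;
\item[(iv)] for every $n$, $\tau_u$ satisfies the large deviation principle under Haar measure on
$\U(N)^n$.
\end{itemize}
\end{thm}

\begin{proof}
All three sequences of laws are exponentially tight; for $\mu_G$ this follows from the Gaussian
tail of $\tr G^*G$. By the theorems of Varadhan and Bryc \cite[\S\S4.3, 4.4]{DZ}, each principle is
therefore equivalent to convergence of the normalized logarithmic Laplace functionals of bounded
continuous functions, and bounded Lipschitz functions suffice. So (ii) $\Rightarrow$ (i) is clear,
and (iii) $\Rightarrow$ (i) follows from Proposition \ref{P-5.1} by letting $\lambda\to\infty$.

(i) $\Rightarrow$ (iv).\enspace By Corollary \ref{C-3.4}, $F_N(V)$ converges for all $n$ and all
$V\in\bR[\bF_n]$. Let $\Phi$ be continuous on $\cT_n$. Entrywise conjugation preserves Haar measure
and sends $\tau_u$ to its complex conjugate as a function on $\bF_n$. So replacing $\Phi(\tau)$ by
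$\max\{\Phi(\tau),\Phi(\bar\tau)\}$ changes $F_N[\Phi(\tau_u)]$ by at most $N^{-2}\log2$. By the
Stone--Weierstrass theorem and symmetrization, we may then assume that $\Phi$ is a finite sum
$\sum_\alpha c_\alpha\re\prod_{i=1}^p\tau(w_{\alpha i})$ with real $c_\alpha$. With additional
generators $v_{ij}$, put
$$
V_M:={1\over M}\sum_{j=1}^M\sum_\alpha c_\alpha\prod_{i=1}^pv_{ij}w_{\alpha i}v_{ij}^{-1}.
$$
Given $u$, the mean of $\re\tr V_M$ is $\Phi(\tau_u)$. Applying \eqref{F-1.4} to the $pM$ variables
$v_{ij}$ in turn gives $0\le F_N(V_M)-F_N[\Phi(\tau_u)]\le C/M$, with $C$ independent of $M$ and
$N$. Hence $F_N[\Phi(\tau_u)]$ converges.

For the rest of the proof assume (iv), and let $\Delta_N:=\diag(e^{2\pi ij/N})_{0\le j<N}$. We
claim that $F_N[\Phi(\tau_{u'})]$ converges for continuous $\Phi$, where $u'$ is obtained from $u$
by replacing some specified $u_i$ with $u_i\Delta_Nu_i^*$. Write each specified Haar unitary as
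$v_iD_iv_i^*$, where $D_i$ is diagonal with increasing arguments in $[0,2\pi)$ and $v_i$ is an
independent Haar unitary. Let $\Theta(\tau)$ be the sum of the distances of the distributions of
these generators from the uniform measure, in a metric for the weak topology. Given $\eps>0$,
there is a $\delta>0$ such that, if $\Theta\le\delta$ and $N$ is large, replacing the $D_i$ by
$\Delta_N$ changes $\Phi$ by at most $\eps$. Also $\Theta(\tau_u)$ depends only on the $D_i$ and
tends to $0$ in probability. So for $M\ge2\|\Phi\|_\infty/\delta$, the convergent sequence
$F_N[(\Phi-M\Theta)(\tau_u)]$ is within $\eps+o(1)$ of $F_N[\Phi(\tau_{u'})]$. This proves the
claim.

(iv) $\Rightarrow$ (ii).\enspace For independent Haar $u_1,u_2\in\U(kN)$ and $U:=u_1^*u_2$,
$$
\pi_U(x,y)=\tr\bigl(\chi_x(u_1\Delta_{kN}u_1^*)\,\chi_y(u_2\Delta_{kN}u_2^*)\bigr),
$$
where $\chi_1,\dots,\chi_k$ are the indicators of $k$ equal arcs. Replacing them by continuous
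$[0,1]$-valued functions which agree with them outside short arcs changes $\pi_U$ arbitrarily
little, uniformly in $u_1,u_2$, for large $N$. The claim gives convergence of the Laplace
functionals.

(iv) $\Rightarrow$ (iii).\enspace Let $\Phi$ be a bounded function of the singular value
distribution of $G$, Lipschitz for the L\'evy metric. Write
$G_{xy}=u_{xy}v_{xy}\Sigma_{xy}v_{xy}^*$, where all factors $u_{xy},v_{xy},\Sigma_{xy}$ are
independent, the first two are Haar, and $\Sigma_{xy}$ is diagonal with increasing nonnegative
entries. The tuple of empirical distributions of the $\Sigma_{xy}$ satisfies the large deviation
principle, by the theorem for Wishart matrices \cite[\S5.5]{HP}. Put
$\Psi_N(\Sigma):=N^{-2}\log\bE[e^{N^2\Phi}\mid\Sigma]$.

Fix a tuple $\nu$ of probability measures on $[0,\infty)$ and $\delta>0$. Approximating their
quantile functions in measure, choose continuous functions $\psi_{xy}$ on the circle with the
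following property. If $N$ is large and the empirical distributions of $\Sigma$ are close enough
to $\nu$, then each $\Sigma_{xy}-\psi_{xy}(\Delta_N)$ is the sum of a matrix of norm at most
$\delta$ and a matrix of rank at most $\delta N$. Replacing $\Sigma_{xy}$ by $\psi_{xy}(\Delta_N)$
then moves the singular value distribution of $G$ by at most $2k\delta$. After this replacement
$\Psi_N$ converges by the claim. Letting $\delta\to0$, we find a number $\Psi(\nu)$ such that, for
every $\eps>0$, we have $|\Psi_N-\Psi(\nu)|\le\eps$ on a neighborhood of $\nu$ for all large $N$.
Thus $\Psi$ is bounded and continuous, and $\Psi_N\to\Psi$ uniformly on compact sets. Exponential
tightness and Varadhan's lemma show that
$N^{-2}\log\bE e^{N^2\Phi}=N^{-2}\log\bE e^{N^2\Psi_N(\Sigma)}$ converges.
\end{proof}

\end{document}
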